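# On Finite-Sample Certifiability of Nonlinear Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear independent component analysis (nICA) seeks latent sources that were mixed by an unknown function. The sources are identifiable when an auxiliary variable modulates their distributions, and finite-sample versions of this fact are known. These guarantees are conditional: they need a learner whose risk is close to an unknown optimum. This work asks whether the data alone can *certify* that a given encoder has separated the sources. We consider data that come in segments, with source parameters such as means and variances drawn afresh for each segment. We show that four samples per segment suffice and that three do not.

The certificate is the mean squared within-segment covariance between features. If the features vary across segments and this statistic is below an inverse polynomial threshold, it bounds their interference with the true sources linearly, up to logarithms. The bound holds for every bounded encoder and every mixing process, including noisy and non-invertible ones, and it has no approximation error term. The number of held-out segments needed is polynomial in the number of sources. It does not depend on the data dimension or on the complexity of the mixing or the encoder. Conversely, with three samples per segment, or with finitely many auxiliary values, a separated and an entangled representation can produce identically distributed data.

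## 1. Introduction

Independent component analysis (ICA) explains observed signals as mixtures of independent sources. For linear mixtures of non-Gaussian sources, the data distribution determines the sources (Comon, 1994). For nonlinear mixtures it does not (Hyvärinen & Pajunen, 1999). Modern nICA restores identifiability through an auxiliary variable, such as the index of a time segment, that changes the source distributions (Hyvärinen & Morioka, 2016; Khemakhem et al., 2020). Generalized contrastive learning (GCL) then recovers the sources by solving a classification problem (Hyvärinen et al., 2019).

These results assume unlimited data and universal function learners. Lyu & Fu (2022) relaxed both assumptions. They bounded a measure of entanglement by the complexity and the approximation error of the learner. They also observed that latent component identification lacks the standard statistical routine of supervised learning.

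The most useful part of that routine is the hold-out bound. A classifier with small test error is a good classifier, however it was trained and however complicated the labeling rule is. Existing nICA bounds have no such property. The approximation error is measured against the Bayes risk, which is unknown. Invertibility and smoothness are assumed rather than checked. In experiments, separation is scored against the true sources, which real data do not supply.

This leads to the question studied here: *can finitely many observations prove that an encoder has separated the sources, when nothing is known about the mixing or the encoder?*

The usual proofs do not help, because they differentiate a change-of-variables formula that exists only for smooth invertible maps. One also cannot first estimate the true model and then compare, because the class of mixing functions is unrestricted.

### 1.1 Contributions

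We give a certificate and determine the number of samples per segment that certification requires.

- **Decorrelation implies separation (Theorem 3.2).** Under a completeness condition on the sources, features that are uncorrelated within segments depend on disjoint sets of sources. Neither the mixing nor the encoder has to be invertible or continuous.
- **A hold-out bound for nICA (Theorem 3.8).** Suppose that the linear and quadratic terms of the source log-densities are randomly modulated. Then a statistic of four samples per segment bounds the interference between features and sources. For $D$ sources, $\mathrm{poly}(D)+\widetilde O(D^4/\epsilon^2)$ segments suffice to certify interference at most $\epsilon$.
- **Necessity of the design (Theorem 5.1).** Three samples per segment do not suffice, however many segments there are. In particular, no criterion built from positive pairs and independent negatives is a certificate. Finitely many auxiliary values do not suffice either. Both obstructions persist under smooth invertible mixing.

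### 1.2 Notation

The indices $i,j$ refer to sources and $a,b$ to features. The vector $\boldsymbol u_{-i}$ is $\boldsymbol u$ without its $i$th block, and $Q=[-1,1]^2$. For $p\ge1$ we put
$$\Lambda_p(t)=t\log^p(e^p+1/t),\qquad \Lambda_p(0)=0 .$$
This function is concave and increasing, because it is the perspective of the positive concave function $x\mapsto\log^p(e^p+x)$ on $[0,\infty)$.

The positive constants $c,C$ may change between occurrences. In the upper bounds they depend only on the constant $B$ of Assumption 3.3 and, where it appears, on the signal level $\lambda$. They never depend on $D$, the mixing or the encoder.

## 2. Background

### 2.1 Auxiliary Variables, GCL, and Identifiability

In nICA one observes $\boldsymbol x=\boldsymbol g(\boldsymbol s)$, where $s_1,\dots,s_D$ are independent given an auxiliary variable $\boldsymbol u$. GCL trains a logistic discriminator $\sum_a\phi_a(h_a(\boldsymbol x),\boldsymbol u)$ to tell true pairs $(\boldsymbol x,\boldsymbol u)$ from shuffled ones.

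Hyvärinen et al. (2019) showed that, at the population optimum, each $h_a(\boldsymbol x)$ is a function of one source. Their theorem requires $\boldsymbol g$ and $\boldsymbol h$ to be smooth and invertible. It also requires a *variability* condition on the first two derivatives of the source log-densities at $2D+1$ values of $\boldsymbol u$.

For $N$ samples, Lyu & Fu (2022) bound the mean squared cross-derivatives of $(\boldsymbol h\circ\boldsymbol g)^{-1}$ by a multiple of
$$\Big(\mathfrak R_N+\nu+\sqrt{\log(1/\delta)/N}\Big)^{1/2}.\tag{1}$$
Here $\mathfrak R_N$ is the Rademacher complexity of the discriminator class, and $\nu$ is its best excess risk over the Bayes discriminator. The encoder must be an invertible empirical risk minimizer. The multiple involves a bound on fourth derivatives of the estimation error. Neither this bound nor $\nu$ is observed.

### 2.2 The Segment Model

We observe $N$ independent segments. Each has a hidden parameter $\boldsymbol u=(u_1,\dots,u_D)$, drawn from a fixed law. Given $\boldsymbol u$, the segment contains $m$ independent samples
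$$\boldsymbol s\sim P_{1,u_1}\otimes\cdots\otimes P_{D,u_D},\qquad \boldsymbol x\sim q(\cdot\mid\boldsymbol s).\tag{2}$$
The sources are real and $D\ge2$. The *mixing channel* $q$ is an arbitrary Markov kernel that does not depend on $\boldsymbol u$. This includes $\boldsymbol x=\boldsymbol g(\boldsymbol s)$ for any measurable $\boldsymbol g$, with or without noise. We see only the $\boldsymbol x$'s and their grouping into segments. We write $\omega_i$ and $\mu_i$ for the marginal laws of $u_i$ and $s_i$.

An *encoder* is any measurable map $\boldsymbol h$ into $[0,1]^k$, and $\boldsymbol y=\boldsymbol h(\boldsymbol x)$. Unbounded features can first be passed through a sigmoid.

**Example - Time Contrastive Learning.** The segments are time frames, and $u_i$ contains the mean and variance of source $i$ in the frame. Drawing such parameters at random for each frame is a common way to simulate nICA data.

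**Example - Repeated Measurements.** A segment is a subject, $u_i$ describes one trait, and the samples are independent recordings of that subject.

## 3. Finite-Sample Certification of nICA

We first define the quantity to be bounded. The *cross-talk matrix* has entries
$$M_{ai}=\mathbb E\big[\operatorname{Cov}(y_a,s_i\mid\boldsymbol u)^2+\operatorname{Cov}(y_a,s_i^2\mid\boldsymbol u)^2\big].$$
For $k=D$, the *interference* is its mass off the best permutation:
$$\mathcal I(\boldsymbol h)=\min_\pi\sum_{a}\sum_{i\ne\pi(a)}M_{ai}.$$
Unlike second-order cross-derivatives, this measure detects a residual linear mixture. It involves the hidden sources.

Next, let $F_a(\boldsymbol u)=\mathbb E[y_a\mid\boldsymbol u]$ and $\Gamma_{ab}(\boldsymbol u)=\operatorname{Cov}(y_a,y_b\mid\boldsymbol u)$. The quantities
$$v_a=\operatorname{Var}F_a(\boldsymbol u),\qquad \Phi_{ab}=\mathbb E\big[\Gamma_{ab}(\boldsymbol u)^2\big]$$
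can be estimated without the sources. We begin with the case $\Phi_{ab}=0$.

**Assumption 3.1 (Pair Completeness).** The law of $\boldsymbol u$ has the same null sets as $\bigotimes_i\omega_i$. For each $i$, $P_{i,u_i}\ll\mu_i$ almost surely. Moreover, every bounded symmetric function $r$ that satisfies $\iint r\,dP_{i,u_i}dP_{i,u_i}=0$ almost surely vanishes $\mu_i\otimes\mu_i$-almost everywhere.

The condition on source $i$ holds for an exponential family if the natural parameter has a density and $T(s)+T(s')$ determines the unordered pair $\{s,s'\}$, where $T$ is the sufficient statistic. Indeed, $r$ is then a function of $T(s)+T(s')$, and uniqueness of Laplace transforms applies. This covers every $T$ that traces the graph of a strictly convex or concave function. Examples are the two-parameter Gaussian, gamma and beta families.

**Theorem 3.2 (Infinite-Sample Certificate).** *Let Assumption 3.1 hold.*

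*(i) If $\Phi_{ab}=0$, then $\mathbb E[y_a\mid\boldsymbol s]$ and $\mathbb E[y_b\mid\boldsymbol s]$ are functions of disjoint sets of sources.*

*(ii) Let $k=D$, let all $v_a>0$, and let $\Phi_{ab}=0$ for $a\ne b$. Then $\mathbb E[y_a\mid\boldsymbol s]=\psi_a(s_{\pi(a)})$ for a permutation $\pi$ and some functions $\psi_a$. For noiseless mixing, $y_a=\psi_a(s_{\pi(a)})$ almost surely.*

*(iii) Let $k=D$. For all $\lambda,\epsilon>0$ there is $\eta>0$, independent of the channel and the encoder, with the following property. If $\min_av_a\ge\lambda$ and $\max_{a\ne b}\Phi_{ab}\le\eta$, then $\max_a\mathbb E\operatorname{Var}(F_a\mid u_{\pi(a)})\le\epsilon$ for some permutation $\pi$.*

The proof is in Appendix A. Part (iii) gives no rate. To obtain rates and to control the dependence on $D$, we use a more concrete model. Its base measures remain arbitrary and unknown.

**Assumption 3.3 (Quadratic Modulation).** There is $B\ge2$ such that the following hold for every $i$.

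(a) The blocks $u_i\in Q$ are independent. The density of $\omega_i$ with respect to the uniform law on $Q$ lies in $[1/B,B]$.

(b) For some measure $G_i$,
$$P_{i,u_i}(ds)\propto e^{\alpha_is+\beta_is^2}G_i(ds),\qquad(\alpha_i,\beta_i)=\vartheta_i(u_i).$$
The map $\vartheta_i:Q\to\mathbb R^2$ extends holomorphically to the $1/B$-neighborhood of $Q$ in $\mathbb C^2$, where it is bounded by $B$. Its Jacobian determinant has modulus at least $1/B$ on $Q$.

(c) $\int e^{s^2/B}dP_{i,w}\le B$ for all $w\in Q$.

This implies Assumption 3.1. It holds for Gaussian sources whose means and variances are uniform on compact intervals, with the variances bounded away from zero. It also allows truncated, multimodal and discrete sources.

Differentiation in the natural parameters gives
$$\partial_{\alpha_i}F_a=\operatorname{Cov}(y_a,s_i\mid\boldsymbol u),\qquad\partial_{\beta_i}F_a=\operatorname{Cov}(y_a,s_i^2\mid\boldsymbol u).\tag{3}$$
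Hence $\mathbb E\|\nabla_{u_i}F_a\|^2\le CM_{ai}$. Also, every Lipschitz function $Z$ of any subset of the blocks satisfies
$$\operatorname{Var}Z\le C\,\mathbb E\|\nabla Z\|^2,\qquad\mathbb E\Big[Z^2\log\frac{Z^2}{\mathbb EZ^2}\Big]\le C\,\mathbb E\|\nabla Z\|^2.\tag{4}$$
These are the Poincaré and logarithmic Sobolev inequalities. They hold for the uniform law on an interval, survive bounded changes of density, and tensorize (Bakry et al., 2014, Chapters 4 and 5).

The next fact explains what small interference means for source recovery. Let
$$\rho_i^2=\sup_f\frac{\operatorname{Var}\mathbb E[f(s_i)\mid u_i]}{\operatorname{Var}f(s_i)}\le1 .$$

**Fact 3.4.** *Let Assumption 3.3 hold, and let $\pi$ attain $\mathcal I(\boldsymbol h)$. Write $y_a=\psi_a(s_{\pi(a)})+e_a$ with $\psi_a=\mathbb E[y_a\mid s_{\pi(a)}]$. Then*
$$\sum_a\mathbb E\big[\mathbb E[e_a\mid\boldsymbol u]^2\big]\le C\mathcal I(\boldsymbol h),\qquad\rho_{\pi(a)}^2\operatorname{Var}\psi_a\ge v_a-C\mathcal I(\boldsymbol h).\tag{5}$$
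*If $\mathcal I(\boldsymbol h)=0$, then $\mathbb E[y_a\mid\boldsymbol s]=\psi_a(s_{\pi(a)})$.*

**Proof:** Put $i=\pi(a)$. The pairs $(s_j,u_j)$ are independent, so $\mathbb E[\psi_a\mid\boldsymbol u]=\mathbb E[F_a\mid u_i]$. Thus $\mathbb E[e_a\mid\boldsymbol u]=F_a-\mathbb E[F_a\mid u_i]$. By (4) in the variables $\boldsymbol u_{-i}$, its mean square is at most $C\sum_{j\ne i}M_{aj}$. This proves the first bound.

It also shows that $\operatorname{Var}\mathbb E[\psi_a\mid u_i]\ge v_a-C\mathcal I(\boldsymbol h)$, which gives the second bound. The last claim follows from completeness of the exponential family. ∎

Thus each feature is a function of its own source plus a residual whose mean barely responds to the segment. The fraction of $\operatorname{Var}y_a$ explained by that source is at least $(v_a-C\mathcal I)/\operatorname{Var}y_a$. If $\rho_{\pi(a)}$ is known, (5) sharpens this lower bound. The sharpened bound equals one when $\mathcal I=0$ and the feature attains $\rho_{\pi(a)}$.

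The observable and hidden quantities are linked by an identity. Put $\bar s_i=\mathbb E[s_i\mid u_i]$ and
$$A_{ai}=\operatorname{Cov}(y_a,s_i\mid\boldsymbol u),\qquad\mathcal L_i=\partial_{\beta_i}-\partial_{\alpha_i}^2-2\bar s_i\,\partial_{\alpha_i}.$$

**Lemma 3.5.** *Under Assumption 3.3, $\mathcal L_iF_a=0$ and $\mathcal L_i\Gamma_{ab}=2A_{ai}A_{bi}$.*

**Proof:** Let $F=\mathbb E[f(\boldsymbol s)\mid\boldsymbol u]$ with $f$ bounded. Then
$$\partial_{\alpha_i}^2F=\operatorname{Cov}\big(f,(s_i-\bar s_i)^2\mid\boldsymbol u\big)=\partial_{\beta_i}F-2\bar s_i\partial_{\alpha_i}F .$$
So $\mathcal L_i$ annihilates $F_a$, $F_b$ and $\mathbb E[y_ay_b\mid\boldsymbol u]$. The product rule gives $\mathcal L_i\Gamma_{ab}=-\mathcal L_i(F_aF_b)=2\,\partial_{\alpha_i}F_a\,\partial_{\alpha_i}F_b$. ∎

Small covariance therefore prevents a source from driving two features *at the same* $\boldsymbol u$. The source might still drive different features in different regions of the $2D$-dimensional parameter space. The key lemma excludes this, with no loss in $D$.

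**Lemma 3.6.** *Under Assumption 3.3 there are $C,\gamma>0$, depending only on $B$, such that for any number of features and all $a,b,i$,*
$$M_{ai}M_{bi}\le C\,\Phi_{ab}^{\gamma}.$$

With as many features as sources, the exponent improves to one.

**Lemma 3.7.** *Let Assumption 3.3 hold, let $k=D$, and let $\lambda>0$. There is $C=C(B,\lambda)$ such that $\min_av_a\ge\lambda$ and $\max_{a\ne b}\Phi_{ab}\le(CD)^{-C}$ imply*
$$\mathcal I(\boldsymbol h)\le C\sum_{a\ne b}\Lambda_C(\Phi_{ab}).$$

The proofs are in Appendices C and D.

Now let $m=4$, and let $\boldsymbol y^1,\dots,\boldsymbol y^4$ be the features of the four samples of a segment. Write $\langle\cdot\rangle$ for the average over the $N$ segments. Define
$$\widehat\Phi_{ab}=\tfrac14\big\langle(y_a^1-y_a^2)(y_b^1-y_b^2)(y_a^3-y_a^4)(y_b^3-y_b^4)\big\rangle,\qquad\widehat v_a=\langle y_a^1y_a^2\rangle-\langle y_a^1\rangle^2.$$

Let $h_a$ range over a pointwise separable class $\mathcal F_a$ of $[0,1]$-valued functions. With independent random signs $\sigma_\ell$, put
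$$\mathfrak R_N=\max_a\,\mathbb E\sup_{f\in\mathcal F_a}\frac1N\sum_{\ell=1}^N\sigma_\ell f(\boldsymbol x^1_\ell),\qquad\varepsilon_N=c_0\mathfrak R_N+\sqrt{\frac{\log(6D^2/\delta)}{2N}},$$
where $c_0$ is an absolute constant. If the encoder was trained on other segments, each class is a singleton and $\mathfrak R_N=0$.

**Theorem 3.8 (Main Result).** *Let Assumption 3.3 hold and let $\lambda>0$. There is $C=C(B,\lambda)$ such that, for every $D$ and every mixing channel, the following holds with probability at least $1-\delta$. Every $\boldsymbol h\in\mathcal F_1\times\dots\times\mathcal F_D$ that passes the test*
$$\min_a\widehat v_a\ge\lambda+3\varepsilon_N,\qquad\max_{a\ne b}\widehat\Phi_{ab}+\varepsilon_N\le(CD)^{-C}\tag{6}$$
*satisfies*
$$\mathcal I(\boldsymbol h)\le C\sum_{a\ne b}\Lambda_C\big(\widehat\Phi_{ab}+\varepsilon_N\big).\tag{7}$$
*Suppose also that $\varepsilon_N\le\min\{\lambda/6,(CD)^{-C}/2\}$. Then, on the same event, every encoder in the class with $\min_av_a\ge2\lambda$ and $\Phi_{ab}=0$ for $a\neq b$ passes (6). For such an encoder, the right side of (7) is at most $CD^2\Lambda_C(2\varepsilon_N)$.*

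Given $B$, everything in (6) and on the right of (7) is determined by the data. Under noiseless mixing, every separating encoder has $\Phi_{ab}=0$. If also $\min_a v_a\ge2\lambda$, it is certified to level $\epsilon$ by $\widetilde O(D^{2C}+D^4/\epsilon^2)$ held-out segments.

In comparison with (1), the unknown $\nu$ is replaced by a measured loss, and the outer square root is gone. The encoder need not minimize anything, so the test can be used to select among trained networks of any size. With $\mathfrak R_N>0$, the theorem also covers encoders trained on $\widehat\Phi$ itself.

The linear dependence on $\Phi$ is optimal up to logarithms. For Gaussian sources, take $y_1=\varsigma(s_1+ts_2)$ and $y_2=\varsigma(s_2)$, where $\varsigma=(1+\tanh)/2$. Then $\mathcal I$ and $\Phi_{12}$ are both of order $t^2$ as $t\to0$.

**Proof Sketch.** First, numerical differentiation and Lemma 3.5 show that $A_{ai}A_{bi}$ is small on average.

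Second, we join two parameter values by a random analytic path whose marginal law is constant in time. Along this path, $A_{ai}$ extends to a complex strip whose width does not depend on $D$. A product of bounded analytic functions of one variable is small only if one factor is small. This yields Lemma 3.6.

Third, counting matches features with sources. We divide the identity in Lemma 3.5 by the matched factor to obtain a nearly linear bound. The logarithmic Sobolev inequality shows that the parameters where this division fails contribute only a fraction of the interference. This yields Lemma 3.7, and concentration finishes the proof. ∎

## 4. Related Works

The closest work is Lyu & Fu (2022), from which we take the idea of passing from a loss bound to a derivative bound by numerical differentiation. We differentiate in the source parameters, where smoothness is automatic, rather than in the learned features. Jiang (2026) reports faster rates for empirical risk minimizers under smooth invertible mixing and encoders of bounded complexity. Approximate identifiability is also studied by Buchholz & Schölkopf (2024), for nearly isometric mixing, and by Nelson et al. (2026). Nielsen et al. (2025) show that near-optimal likelihood need not imply similar representations. We know of no earlier data-dependent bound on source interference that is valid for arbitrary mixing and arbitrary encoders.

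Locatello et al. (2019) raised the problem of selecting disentangled models without labels, and Duan et al. (2020) proposed a heuristic for it. Joshi et al. (2026) examine metrics that use the true factors. Balestriero & LeCun (2026) use held-out correlations between views to bound the nuisance content of a feature. The ratio $v_a/\operatorname{Var}y_a$ plays a similar role here, but by itself it says nothing about separation.

Separating nonstationary sources by within-segment decorrelation is classical for *linear* mixtures (Matsuoka et al., 1995; Pham & Cardoso, 2001). Pair completeness is a version of symmetric completeness (Mandelbaum & Rüschendorf, 1987). Sharp group sizes for identifying finite mixtures were found by Vandermeulen & Scott (2019).

Several tools in the proofs have known origins. Lemma 3.5 is a carré du champ computation (Bakry et al., 2014). The random path is modeled on the Maurey–Pisier rotation (Pisier, 1986). Dimension-free estimates for small values of analytic functions appear in Nazarov et al. (2003). We also use the reverse hypercontractive inequality of Mossel et al. (2013).

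## 5. Necessity of the Sampling Design

Theorem 3.8 needs fresh parameters and four samples per segment, whereas identifiability needs only $2D+1$ auxiliary values. Neither extra requirement can be dropped.

**Theorem 5.1.** *Let the sources be Gaussian, with (mean, variance) pairs in $[-1,1]\times[1,2]$. Let $h_a(\boldsymbol x)=\varsigma(x_a)$ for $\boldsymbol x\in\mathbb R^D$. Consider either of two designs.*

*(i) The $D$ pairs are independent and uniform, and every segment has at most three samples.*

*(ii) The variable $\boldsymbol u$ is observed and takes finitely many values, whose first blocks are distinct. Segments may be arbitrarily long.*

*In each design there are two channels that give the same data distribution for every $N$. Under the first, $\mathcal I(\boldsymbol h)=0$, all $M_{aa}>0$, and $\Phi_{ab}=0$ for $a\ne b$. Under the second, $\mathcal I(\boldsymbol h)>0$. In design (i), all $v_a>0$, and the second channel makes $y_2$ independent of each individual source. In design (ii), it makes the second column of $M$ vanish.*

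*Furthermore, fix a sample size and $\epsilon>0$. Each channel can be replaced by a randomly chosen diffeomorphism $\boldsymbol g$ of $\mathbb R^D$. The data distribution, averaged over $\boldsymbol g$, changes by at most $\epsilon$ in total variation. With probability at least $1-\epsilon$, every $M_{ai}$, $v_a$ and $\Phi_{ab}$ changes by at most $\epsilon$.*

The proof is in Appendix E. In either design, no test can tell the separated representation from the entangled one. By the last statement, no sample size works uniformly even over noiseless, smooth and invertible mixings.

## 6. Conclusion

Source separation in nICA can be verified from held-out data, without a model of the mixing or the encoder. Four samples per segment are necessary and sufficient. The sample size is polynomial in the number of sources, and the error bound is nearly linear in an observable loss.

The result has limits. The rates require Assumption 3.3 with a known $B$. We have not tracked the constants, and the exponent $C$ given by the proof is large. Matching features to single sources needs $k=D$; for fewer features, Lemma 3.6 certifies only that no source is shared. The test does not certify that the maps $\psi_a$ are invertible, and we give no algorithm for finding an encoder that passes it.

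## A. Proof of Theorem 3.2

Let $f_a=\mathbb E[y_a\mid\boldsymbol s]$, $f_{ab}=\mathbb E[y_ay_b\mid\boldsymbol s]$ and $\mu=\bigotimes_i\mu_i$. Call a product probability measure $R=\bigotimes_iR_i$ *admissible* if $R_i\ll\mu_i$ for all $i$. Write $Rf=\int f\,dR$ and
$$\Delta(R_1,\dots,R_D)=Rf_{ab}-Rf_a\,Rf_b=\iint\big[f_{ab}(\boldsymbol s)-f_a(\boldsymbol s)f_b(\boldsymbol s')\big]\,dR(\boldsymbol s)\,dR(\boldsymbol s').$$

**Step 1: if $\Phi_{ab}=0$, then $\Delta$ vanishes on all admissible measures.** We show by induction on $i$ that, for each fixed admissible choice of $R_1,\dots,R_i$,
$$\Delta(R_1,\dots,R_i,P_{i+1,u_{i+1}},\dots,P_{D,u_D})=0\quad\text{for }\textstyle\bigotimes_{j>i}\omega_j\text{-almost all }(u_j)_{j>i}.$$
The case $i=0$ is the hypothesis.

Assume the case $i-1$ and fix $R_1,\dots,R_{i-1}$. By Fubini's theorem, for almost all $(u_j)_{j>i}$ the expression vanishes for almost every $u_i$. As a function of its $i$th argument, $\Delta$ equals $\iint r\,dR_i\,dR_i$ for a bounded $r$, which we may symmetrize. Pair completeness gives $r=0$ almost everywhere. So $\Delta$ vanishes for every $R_i\ll\mu_i$.

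**Step 2: disjointness.** Say that $f$ *involves* $s_i$ if $f\ne\int f\,d\mu_i$ in $L^2(\mu)$. In that case $f-\int f\,d\mu_i$ has a nonzero integral over some measurable rectangle. So there are admissible $R,R'$ that differ only in factor $i$ and satisfy $Rf\ne R'f$.

Suppose that $f_a$ and $f_b$ both involve $s_i$. Take such a pair $(R^0,R'^0)$ for $f_a$, and such a pair $(R^1,R'^1)$ for $f_b$. Interpolate each factor linearly to obtain $(R^t,R'^t)$ for $t\in[0,1]$. These two measures still differ only in factor $i$.

Both $(R^t-R'^t)f_a$ and $(R^t-R'^t)f_b$ are nonzero polynomials in $t$. Fix a value of $t$ at which neither vanishes. The measures $(1-z)R^t+zR'^t$, $z\in[0,1]$, are admissible. On them, $\Delta$ is a polynomial in $z$ whose $z^2$ coefficient is
$$-\big[(R^t-R'^t)f_a\big]\big[(R^t-R'^t)f_b\big]\ne0 .$$
This contradicts Step 1 and proves (i).

Part (ii) follows because $D$ disjoint nonempty subsets of $\{1,\dots,D\}$ are singletons.

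**Step 3: uniformity.** Suppose that (iii) fails along a sequence of channels and encoders with $\eta\to0$. Pass to a subsequence along which every $f_a$ and $f_{ab}$ converges weak-$*$ in $L^\infty(\mu)$. The law of $\boldsymbol s$ given $\boldsymbol u$ is absolutely continuous with respect to $\mu$. So the conditional means converge almost surely, and hence in $L^2$.

The limits satisfy the hypotheses of (ii), whose proof used only the functions $f_a$ and $f_{ab}$. So each $F_a$ converges in $L^2$ to a function of $u_{\pi(a)}$, for some permutation $\pi$. This is a contradiction. ∎

## B. Analytic Estimates

Assumption 3.3 is in force in Appendices B to D.

For nonnegative $X,Y$ bounded by a constant, write $X\preceq Y$ if $X\le C\Lambda_C(Y)$. This relation is transitive, and it implies $X^2\preceq Y^2$ and $X\le C\sqrt Y$. For random quantities it implies $\mathbb EX\preceq\mathbb EY$, by Jensen's inequality.

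### B.1 Dependence on One Block

Call a function on $Q$ *regular* if it extends holomorphically to the $c$-neighborhood of $Q$ in $\mathbb C^2$, with modulus at most $C$. Sums, products and derivatives of regular functions are regular, with new constants. The Jacobian of $\vartheta_i$ and its inverse have regular entries. So $\partial_{\alpha_i}$ and $\partial_{\beta_i}$ are first-order operators in $u_i$ with regular coefficients.

**Lemma B.1.** *(i) For $w\in Q$ and $z\in\mathbb C^2$ with $\|z-w\|\le c$, the formula in Assumption 3.3(b) defines a complex measure $P_{i,z}$ of total mass one. It satisfies*
$$\big\|dP_{i,z}/dP_{i,w}-1\big\|_{L^4(P_{i,w})}\le C\|z-w\|.$$

*(ii) For fixed $\boldsymbol u_{-i}$, the functions $\bar s_i$, $F_a$, $A_{ai}$ and $\Gamma_{ab}$ are regular in $u_i$.*

*(iii) $\rho_i\le1-c$.*

**Proof:** Let $\zeta=\vartheta_i(z)-\vartheta_i(w)$, so that $\|\zeta\|\le C\|z-w\|$. We have
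$$|e^{\zeta_1s+\zeta_2s^2}-1|\le2\|\zeta\|(1+s^2)e^{2\|\zeta\|(1+s^2)}.$$
For small $\|\zeta\|$, Assumption 3.3(c) bounds the $L^4(P_{i,w})$ norm of the right side by $C\|\zeta\|$. In particular the normalizing factor is $1+O(\|\zeta\|)$. This proves (i).

The same domination shows that $z\mapsto\int f(s)s^p\,dP_{i,z}$ is holomorphic and bounded for $|f|\le1$ and $p\in\{0,1,2\}$. This proves (ii).

For bounded $f$, the derivative formulas (3) and Cauchy–Schwarz give $\|\nabla\mathbb E[f\mid u_i]\|^2\le C\operatorname{Var}(f\mid u_i)$. By (4), $\operatorname{Var}\mathbb E[f\mid u_i]\le C_1\mathbb E\operatorname{Var}(f\mid u_i)$. The law of total variance gives $\rho_i^2\le C_1/(1+C_1)$. ∎

### B.2 Small Values in One Variable

We give a proof of the following estimate of classical type. Let $\Omega_\tau$ be the open $\tau$-neighborhood of $[0,1]$ in $\mathbb C$.

**Lemma B.2.** *There is $K=K(\tau)>1$ with the following property. Let $\phi$ be holomorphic on $\Omega_\tau$ with $|\phi|\le1$. For every interval $J\subset[0,1]$ and every $t_0\in[0,1]$,*
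$$\frac1{|J|}\int_J\log\frac1{|\phi(t)|}\,dt\le K\log\frac e{|J|}\cdot\log\frac1{|\phi(t_0)|}.$$

**Proof:** Constants here depend only on $\tau$, and we may assume $\phi(t_0)\ne0$. Let $\chi$ map $\Omega_\tau$ conformally onto the unit disc. On $[0,1]$ we have $|\chi|\le r_0<1$ and $|\chi(t)-\chi(t')|\ge c|t-t'|$.

By Blaschke factorization, $-\log|\phi\circ\chi^{-1}|$ is a nonnegative harmonic function plus a sum of terms
$$\mathcal G(z,\xi)=\frac12\log\Big(1+\frac{(1-|z|^2)(1-|\xi|^2)}{|z-\xi|^2}\Big),$$
one for each zero $\xi$. It suffices to prove the inequality for each summand. For the harmonic part it follows from Harnack's inequality.

For $|z|\le r_0$ we have $\mathcal G(z,\xi)\ge c(1-|\xi|)$. If $|\xi|\ge(1+r_0)/2$, then also $\mathcal G(z,\xi)\le C(1-|\xi|)$, which settles this case.

Otherwise $\mathcal G(\chi(t_0),\xi)\ge c$. Let $t_\xi\in[0,1]$ minimize $|\chi(t)-\xi|$. Then $|\chi(t)-\xi|\ge\frac12|\chi(t)-\chi(t_\xi)|\ge c|t-t_\xi|$. Hence $\mathcal G(\chi(t),\xi)\le\log(C/|t-t_\xi|)$, and the mean of this over $J$ is at most $C\log(e/|J|)$. ∎

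### B.3 Numerical Differentiation and Division

From now on, $\|\cdot\|_2$, $\|\cdot\|_\infty$ and $\|\cdot\|_{C^2}$ are norms of functions on $Q$. The first uses the uniform law.

**Lemma B.3.** *Let $\phi,\psi$ be regular.*

*(i) $\|\psi\|_{C^2}\le C\Lambda_6(\|\psi\|_2)$.*

*(ii) If $\|\phi\|_\infty\ge\kappa>0$, then $\|\psi\|_\infty\preceq\|\phi\psi\|_\infty$, with constants that also depend on $\kappa$.*

**Proof:** The Chebyshev coefficients of $\psi$ decay geometrically. So its truncation $p_n$ at degree $n$ in each variable satisfies $\|\psi-p_n\|_{C^2}\le Ce^{-cn}$.

Nikolskii's inequality gives $\|p_n\|_\infty\le Cn^2\|p_n\|_2$. By Markov's inequality, each derivative costs a further factor $n^2$ (DeVore & Lorentz, 1993, Chapter 4). Thus
$$\|\psi\|_{C^2}\le Cn^6\big(\|\psi\|_2+e^{-cn}\big).$$
Taking $n=\lceil C\log(e+1/\|\psi\|_2)\rceil$ proves (i).

For (ii), let $t=\|\psi\|_\infty>0$ and $L=\log(e+1/t)$. Parametrize by $[0,1]$ the segment from a maximizer of $|\psi|$ to a maximizer of $|\phi|$. By (i), $\|\nabla\psi\|_\infty\le CtL^6$. So $|\psi|\ge t/2$ on the part $J=[0,cL^{-6}]$ of the segment.

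Apply Lemma B.2 to $\phi/C$ along the segment, with $t_0=1$. It gives
$$\max_J|\phi|\ge(\kappa/C)^{K\log(e/|J|)}\ge cL^{-C}.$$
Hence $t\le CL^C\|\phi\psi\|_\infty$. Finally, $\|\phi\psi\|_\infty\le Ct$ implies $L\le C\log(e+1/\|\phi\psi\|_\infty)$. ∎

Put $W_{ai}=A_{ai}^2+(\partial_{\beta_i}F_a)^2$, so that $M_{ai}=\mathbb EW_{ai}$. By Lemma 3.5, $\partial_{\beta_i}F_a=\partial_{\alpha_i}A_{ai}+2\bar s_iA_{ai}$ and $2A_{ai}A_{bi}=\mathcal L_i\Gamma_{ab}$. Fix $\boldsymbol u_{-i}$ and take norms in $u_i$. Lemma B.3(i) and Assumption 3.3(a) then give
$$\|W_{ai}\|_\infty\preceq\mathbb E[A_{ai}^2\mid\boldsymbol u_{-i}],\qquad\|A_{ai}A_{bi}\|_\infty^2\preceq\mathbb E[\Gamma_{ab}^2\mid\boldsymbol u_{-i}].\tag{8}$$

## C. Proof of Lemma 3.6

Fix $i$ and abbreviate $A_a=A_{ai}$. By (8), $M_{ai}\le C(\mathbb EA_a^2)^{1/2}$ and $\mathbb E|A_aA_b|\le C\Phi_{ab}^{1/4}$. Also $|A_a|\le C$, so $\mathbb EA_a^2\le C\,\mathbb E|A_a|$. It therefore suffices to prove
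$$\mathbb E|A_a|\;\mathbb E|A_b|\le C\big(\mathbb E|A_aA_b|\big)^{c}.\tag{9}$$

**Step 1: a random path with constant marginal law.** Take two independent uniform points on the unit sphere of $\mathbb R^3$. Follow their great circle at constant speed, reaching them at times $0$ and $1$ along the shorter arc. By rotation invariance, the position at each real time is uniform on the sphere. By Archimedes' theorem, its first coordinate $\xi(t)$ is uniform on $[-1,1]$.

The values $\xi(0)$ and $\xi(1)$ are independent. Also $\xi(t)=\xi'\cos\theta t+\xi''\sin\theta t$ with $|\xi'|,|\xi''|\le1$ and $\theta\in[0,\pi]$.

Define paths $u_j(t)$ independently for $j=1,\dots,D$. With probability $1/B$, let $u_j(t)$ consist of two independent copies of $\xi(t)$. Otherwise let it be constant in time, with law $(\omega_j-B^{-1}\mathrm{Unif})/(1-B^{-1})$. These paths have three properties:

- $u_j(t)\sim\omega_j$ for every real $t$.
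- $u_j$ is entire, and $\|u_j(t)-u_j(\operatorname{Re}t)\|\le C|\operatorname{Im}t|$ for $|\operatorname{Im}t|\le1$.
- The law of $(u_j(0),u_j(1))$ dominates $\eta\,\omega_j\otimes\omega_j$, where $\eta=B^{-3}$.

**Step 2: a strip of dimension-free width.** For $t$ near the real axis, put $S_{j,t}f=\int f\,dP_{j,u_j(t)}$. This maps $L^2(\mu_j)$ into the $L^2$ space of the $j$th path. Lemma B.1(i) and Cauchy–Schwarz give
$$|S_{j,t}f-S_{j,\operatorname{Re}t}f|^2\le C|\operatorname{Im}t|^2\int|f|^2\,dP_{j,u_j(\operatorname{Re}t)}.$$
Averaging over the path, we get $\|S_{j,t}-S_{j,\operatorname{Re}t}\|\le C|\operatorname{Im}t|$.

We have $S_{j,t}1=1$. For bounded $f$, the function $t\mapsto\mathbb ES_{j,t}f$ is holomorphic and equals $\int f\,d\mu_j$ on the real axis. So it is constant. By density, $S_{j,t}$ maps mean-zero functions to mean-zero functions.

On mean-zero functions, the norm of $S_{j,t}$ is at most $\rho_j+C|\operatorname{Im}t|$. Constants and mean-zero functions are orthogonal in both spaces. Hence Lemma B.1(iii) gives $\tau=\tau(B)>0$ such that
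$$\|S_{j,t}\|\le1\qquad\text{for }|\operatorname{Im}t|\le2\tau .$$

For the block $i$, use instead $S'_tf=\int f(s)\,\big(s-\bar s_i(u_i(t))\big)\,dP_{i,u_i(t)}(s)$. Lemma B.1(i) and Hölder's inequality give $\|S'_t\|\le C$ on the same strip.

The holomorphic extension of $A_a(\boldsymbol u(t))$ is the image of $\mathbb E[y_a\mid\boldsymbol s]$ under $S'_t\otimes\bigotimes_{j\ne i}S_{j,t}$. Norms of Hilbert space operators multiply under tensor products, so
$$\mathbb E|A_a(\boldsymbol u(t))|^2\le C\qquad\text{for }|\operatorname{Im}t|\le2\tau .$$
Let $H=1+\sup_{\Omega_\tau}|A_a(\boldsymbol u(t))|+\sup_{\Omega_\tau}|A_b(\boldsymbol u(t))|$. The mean value inequality on discs of radius $\tau$ bounds each squared supremum by $C$ times an area integral over $\Omega_{2\tau}$. Thus $\mathbb EH^2\le C$.

**Step 3: separating the two factors.** Apply Lemma B.2 with $J=[0,1]$ to $A_a(\boldsymbol u(t))/H$ at $t_0=0$, and to $A_b(\boldsymbol u(t))/H$ at $t_0=1$. Add the results and use Jensen's inequality:
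$$\log\frac{|A_a(\boldsymbol u(0))A_b(\boldsymbol u(1))|}{H^2}\le\frac1K\log\int_0^1\frac{|A_aA_b|(\boldsymbol u(t))}{H^2}\,dt .$$
Exponentiate and apply Hölder's inequality. Since $\boldsymbol u(t)$ has the law of $\boldsymbol u$ for real $t$,
$$\mathbb E|A_a(\boldsymbol u(0))A_b(\boldsymbol u(1))|\le(\mathbb EH^2)^{1-1/K}\big(\mathbb E|A_aA_b|\big)^{1/K}.\tag{10}$$

**Step 4: removing the dependence between the endpoints.** Let $\mathsf T=\bigotimes_j\mathsf T_j$ resample each block independently with probability $\eta$. Mossel et al. (2013, Corollary 1.11) prove the following on finite product spaces. If $V>0$, $p'<p<1$ and $(1-p)/(1-p')\ge1-\eta$, then $\|\mathsf TV\|_{L^{p'}}\ge\|V\|_{L^p}$.

Take $p=\eta/2$ and $p'=p/(p-1)$, and use the reverse Hölder inequality. For $0<U,V\le1$ this gives
$$\mathbb E[U\,\mathsf TV]\ge\|U\|_{L^p}\|V\|_{L^p}\ge(\mathbb EU\;\mathbb EV)^{2/\eta}.\tag{11}$$
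The outer inequality extends to all measurable $U,V:Q^D\to[0,1]$, by approximation on finite product partitions.

By Step 1, the transition operator from $u_j(0)$ to $u_j(1)$ is $\eta\mathbb E+(1-\eta)\mathsf K_j$, for a Markov operator $\mathsf K_j$ that preserves $\omega_j$. This operator equals $\mathsf T_j\mathsf K_j$. Apply (11) with $U=|A_a|/C$ and $V=(\bigotimes_j\mathsf K_j)|A_b|/C$ to obtain
$$\mathbb E|A_a(\boldsymbol u(0))A_b(\boldsymbol u(1))|\ge c\,\big(\mathbb E|A_a|\;\mathbb E|A_b|\big)^{2/\eta}.$$
Together with (10), this proves (9). ∎

## D. Proofs of Lemma 3.7 and Theorem 3.8

### D.1 The Population Case

Let $\Phi_*=\max_{a\ne b}\Phi_{ab}$. A small number $\epsilon_0=\epsilon_0(B,\lambda)$ will be fixed at the end. The constants $c,C$ below do not depend on it.

**Step 1: matching.** By (3) and (4), $\lambda\le v_a\le C\sum_iM_{ai}$. Choose $\pi(a)$ with $M_{a\pi(a)}\ge c/D$. Lemma 3.6 gives $M_{b\pi(a)}\le CD\Phi_*^\gamma$ for $b\ne a$.

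Suppose that $\Phi_*\le(C'D)^{-C'}$, with $C'$ large in terms of $B$, $\lambda$ and $\epsilon_0$. Then $M_{b\pi(a)}<c/D$ for $b\ne a$, so $\pi$ is a permutation. Relabel so that it is the identity. We also have
$$I_a:=\sum_{i\ne a}M_{ai}\le CD^2\Phi_*^\gamma\le\epsilon_0 .$$

**Step 2: the exceptional sets.** Define
$$\bar F_a=\mathbb E[F_a\mid u_a],\qquad Y_a=\mathbb E\big[(F_a-\bar F_a)^2\mid\boldsymbol u_{-a}\big]^{1/2},\qquad\mathcal E_a=\{Y_a>\sqrt\lambda/2\}.$$
By (4), $\mathbb EY_a^2\le CI_a$. The function $Y_a$ is Lipschitz, and $\|\nabla Y_a\|^2\le\mathbb E[\|\nabla_{\boldsymbol u_{-a}}F_a\|^2\mid\boldsymbol u_{-a}]$ almost everywhere. So $\mathbb E\|\nabla Y_a\|^2\le CI_a$.

Put $Z=(Y_a-\sqrt\lambda/4)_+$. Markov's inequality gives $\mathbb P(Z>0)\le C\epsilon_0$. Jensen's inequality on $\{Z>0\}$, followed by (4), gives
$$\mathbb EZ^2\cdot\log\frac1{C\epsilon_0}\le\mathbb E\Big[Z^2\log\frac{Z^2}{\mathbb EZ^2}\Big]\le CI_a.$$
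Since $Z>\sqrt\lambda/4$ on $\mathcal E_a$, for small $\epsilon_0$ we obtain
$$\mathbb P(\mathcal E_a)\le\frac{CI_a}{\log(1/\epsilon_0)}.\tag{12}$$

**Step 3: outside the exceptional sets.** For small $\epsilon_0$, $\operatorname{Var}\bar F_a=v_a-\mathbb EY_a^2\ge9\lambda/16$. Fix $\boldsymbol u_{-a}\notin\mathcal E_a$ and take norms in $u_a$.

By the triangle inequality, $F_a(\cdot,\boldsymbol u_{-a})$ has standard deviation at least $\sqrt\lambda/4$. So $\|W_{aa}\|_\infty\ge c$, and (8) gives $\|A_{aa}\|_\infty\ge c$. For $b\ne a$, (8) and Lemma B.3(ii) now yield
$$\|W_{ba}\|_\infty\preceq\|A_{ba}\|_\infty^2\preceq\|A_{aa}A_{ba}\|_\infty^2\preceq\mathbb E[\Gamma_{ab}^2\mid\boldsymbol u_{-a}].$$
Taking expectations,
$$\mathbb E\big[W_{ba}\mathbf 1_{\mathcal E_a^c}\big]\preceq\Phi_{ab}.\tag{13}$$

**Step 4: inside the exceptional sets.** Fix $\boldsymbol u$, and let $S$ be the set of $a$ for which $\mathcal E_a$ occurs. Let $\boldsymbol\Gamma=(\Gamma_{bb'})$. Let $\boldsymbol A$ be the $D\times|S|$ matrix with entries $A_{ba}$, $a\in S$.

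Given $\boldsymbol u$, the sources are independent and have bounded variances. By Bessel's inequality, $\|\boldsymbol A^\top\boldsymbol z\|^2\le C\boldsymbol z^\top\boldsymbol\Gamma\boldsymbol z$ for all $\boldsymbol z$.

Let $\boldsymbol\Pi$ be the orthogonal projection onto the column space of $\boldsymbol A$. It has rank at most $|S|$. Sum the last inequality over an orthonormal basis of that space, and use $\Gamma_{bb}\le1$:
$$\|\boldsymbol A\|_F^2\le C\operatorname{tr}(\boldsymbol\Pi\boldsymbol\Gamma)\le C|S|+C\Big(|S|\sum_{b\ne b'}\Gamma_{bb'}^2\Big)^{1/2}\le C|S|+C\sum_{b\ne b'}\Gamma_{bb'}^2 .$$
The same bound holds with $s_a^2$ in place of $s_a$. Therefore
$$\sum_{a,b}\mathbb E\big[W_{ba}\mathbf 1_{\mathcal E_a}\big]\le C\sum_a\mathbb P(\mathcal E_a)+C\sum_{a\ne b}\Phi_{ab}.\tag{14}$$

**Step 5: absorption.** Combining (12), (13) and (14),
$$\sum_aI_a\le C\sum_{a\ne b}\Lambda_C(\Phi_{ab})+\frac C{\log(1/\epsilon_0)}\sum_aI_a .$$
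Choose $\epsilon_0$ so that the last coefficient is at most $1/2$. Since $\mathcal I(\boldsymbol h)\le\sum_aI_a$, Lemma 3.7 follows. ∎

### D.2 The Finite-Sample Case

Given $\boldsymbol u$, the product $(y_a^1-y_a^2)(y_b^1-y_b^2)$ has mean $2\Gamma_{ab}$. It is conditionally independent of the corresponding product for samples 3 and 4. So $\mathbb E\widehat\Phi_{ab}=\Phi_{ab}$. Similarly, $v_a=\mathbb E[y_a^1y_a^2]-(\mathbb Ey_a^1)^2$.

The estimators use at most $3D^2$ empirical averages. Each summand has range of length at most one. It is a function of at most eight feature values, with an absolute Lipschitz constant $L$.

The vector contraction inequality (Maurer, 2016) states that, for an $L$-Lipschitz function $\Psi$ and a class of vector-valued functions $\boldsymbol f$,
$$\mathbb E\sup_{\boldsymbol f}\sum_\ell\sigma_\ell\Psi(\boldsymbol f(z_\ell))\le\sqrt2L\,\mathbb E\sup_{\boldsymbol f}\sum_{\ell,j}\sigma_{\ell j}f_j(z_\ell).$$
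Together with symmetrization, this bounds the expected uniform one-sided deviation of each average by $c_0\mathfrak R_N$.

McDiarmid's inequality and a union bound show that, with probability at least $1-\delta$, all averages are within $\varepsilon_N$ of their means, uniformly in $\boldsymbol h$. On this event,
$$|\widehat\Phi_{ab}-\Phi_{ab}|\le\varepsilon_N,\qquad|\widehat v_a-v_a|\le3\varepsilon_N .$$
Thus (6) implies the hypotheses of Lemma 3.7, and (7) follows because $\Lambda_C$ is increasing. The same two estimates give the final assertions of the theorem. ∎

## E. Proof of Theorem 5.1

### E.1 Three Samples per Segment

Let $\phi$ be a positive multiple of $\tanh$, and put $X_i=\mathbb E[\phi(s_i)\mid u_i]$. This is an odd, nonzero function of the mean of source $i$. So $\mathbb EX_i=\mathbb EX_i^3=0$. Scale $\phi$ so that $\mathbb EX_i^2=1$.

For small $\kappa>0$, the first channel has density
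$$q_0(\boldsymbol x\mid\boldsymbol s)=\prod_{a=1}^D\tfrac12\big(1+\kappa\phi(s_a)x_a\big),\qquad\boldsymbol x\in[-1,1]^D .$$
Under $q_0$ the features are independent given $\boldsymbol u$. Also $\mathbb E[y_a\mid\boldsymbol s]=\frac12+c\kappa\phi(s_a)$ for some $c>0$. So $q_0$ has the stated properties.

The second channel replaces the first two factors by
$$\tfrac14\big[1+\kappa\phi(s_1)x_1+\kappa\phi(s_1)\phi(s_2)x_2+\kappa^2\phi(s_2)x_1x_2\big].$$
Now $x_2$ has conditional density $\frac12(1+\kappa\phi(s_1)\phi(s_2)x_2)$. Hence $M_{21}=M_{22}>0$, and so $\mathcal I>0$. The sources are marginally independent and $\mathbb E\phi(s_i)=0$. So $y_2$ is independent of each individual source.

It remains to compare the data distributions. For $e\in\mathbb F_2^2$, write $x^e=x_1^{e_1}x_2^{e_2}$ and $X^e=X_1^{e_1}X_2^{e_2}$, and let $|e|$ be the number of nonzero entries. Let $\mathsf L(e_1,e_2)=(e_1+e_2,e_2)$, which is a linear bijection of $\mathbb F_2^2$. Given $\boldsymbol u$, the densities of $(x_1,x_2)$ under the two channels are
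$$\tfrac14\sum_e\kappa^{|e|}x^eX^e\qquad\text{and}\qquad\tfrac14\sum_e\kappa^{|e|}x^eX^{\mathsf Le}.$$

The joint density of three samples is the mean of a product of three such sums. It depends on $\boldsymbol u$ only through the moments
$$\mathbb E\big[X^eX^{e'}X^{e''}\big]=\mathbf 1\{e+e'+e''=0\}.$$
These are unchanged when $\mathsf L$ is applied to $e$, $e'$ and $e''$. The remaining coordinates of $\boldsymbol x$ are independent of the first two and have the same law under both channels. So segments of at most three samples have the same law.

### E.2 Finitely Many Auxiliary Values

Let $\boldsymbol u^1,\dots,\boldsymbol u^n$ be the values of $\boldsymbol u$. Distinct Gaussian densities are linearly independent over the polynomials. So there is a bounded continuous function $r$ with
$$\mathbb E[r(s_1)\mid\boldsymbol u^l]=\mathbb E[\phi(s_2)\mid\boldsymbol u^l]\quad(l=1,\dots,n),\qquad\operatorname{Cov}(r(s_1),s_1\mid\boldsymbol u^1)=1 .$$

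Take $\kappa$ small enough, and keep $q_0$ as the first channel. For the second, replace the first two factors by
$$\tfrac14\big[1+\kappa\phi(s_1)x_1+\kappa r(s_1)x_2+\kappa^2\phi(s_1)\phi(s_2)x_1x_2\big].$$
Both channels give the same law of $\boldsymbol x$ at every $\boldsymbol u^l$. Under the second, no $\mathbb E[y_a\mid\boldsymbol s]$ involves $s_2$, so the second column of $M$ vanishes. Moreover $M_{11}>0$ and $M_{21}>0$, so $\mathcal I>0$.

### E.3 Smooth Invertible Mixing

Let $q$ be any of the channels above. It is bounded and continuous on $[-1,1]^D\times\mathbb R^D$.

Partition $[-n,n]^D$ into cubes of side $1/n$. Shrink each by the factor $1-1/n$ about its center $\boldsymbol c_j$, to obtain disjoint closed cubes $U_j$. Partition $[-1,1]^D$ into equal cubical cells of side at most $1/n$.

For each $j$, independently choose a cell $V_j$, giving each cell its probability under $q(\cdot\mid\boldsymbol c_j)$. Take the cells so small that the closed $V_j$ are pairwise disjoint with probability at least $1-1/n$. Let $\widetilde{\boldsymbol g}$ map $U_j$ onto $V_j$ by a dilation and a translation.

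When the $V_j$ are disjoint, $\widetilde{\boldsymbol g}$ extends to a diffeomorphism $\boldsymbol g$ of $\mathbb R^D$. Indeed, shrink the cubes until they are tiny, move them one at a time along paths that avoid the others, and dilate them. Such paths exist because $D\ge2$. Each move is the flow of a compactly supported smooth vector field. When the $V_j$ are not disjoint, let $\boldsymbol g$ be the identity. Since this has probability at most $1/n$, it suffices to analyze $\widetilde{\boldsymbol g}$.

Fix the sample size and the segment parameters, and let $n\to\infty$. With probability tending to one, the source vectors fall in distinct cubes $U_j$. Their densities are continuous, so making each vector uniform within its cube changes their joint law by $o(1)$ in total variation.

After this change, and given distinct cubes, the images are independent. Their densities are the cell averages of $q(\cdot\mid\boldsymbol c_j)$. By continuity of $q$, the data law converges in total variation to the data law under $q$. Dominated convergence removes the conditioning on the parameters.

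Finally, fix $\boldsymbol u$, a function $f\in\{h_a,\,h_ah_b\}$ and $p\in\{0,1,2\}$. The sum
$$\sum_j\mathbb E\big[f(\widetilde{\boldsymbol g}(\boldsymbol s))\,s_i^p\,\mathbf 1\{\boldsymbol s\in U_j\}\mid\boldsymbol u,\widetilde{\boldsymbol g}\big]$$
has independent terms. The $j$th term is bounded by $\mathbb E[|s_i|^p\mathbf 1\{\boldsymbol s\in U_j\}\mid\boldsymbol u]$. These bounds have a bounded sum and a vanishing maximum, so the variance tends to zero.

The mean tends to the corresponding conditional moment under $q$, and the contribution from outside $\bigcup_jU_j$ tends to zero. All these moments are bounded uniformly in $\boldsymbol u$. So every $M_{ai}$, $v_a$ and $\Phi_{ab}$ converges in probability to its value under $q$. Taking $n$ large completes the proof. ∎
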